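# A Short Proof That Adaptive Maximum Flow Is Strongly NP-Hard

Claude

*Autonomous unpublished manuscript*

In the adaptive maximum flow problem, a planner chooses a flow, up to Γ arcs fail, and the planner then reroutes without exceeding the chosen flow on any arc. Bertsimas, Nasrabadi, and Stiller showed that finding an optimal flow together with its adaptive value is strongly NP-hard when Γ is part of the input. We give a short proof by a single reduction from the clique problem. The network is acyclic and has only three nodes besides the vertices of the given graph. The proof uses the max-flow min-cut theorem and one counting inequality, and it assumes no hardness result for network interdiction. It also covers the adaptive minimum cut problem.

Two further short arguments recover the same authors' transfer of inapproximability from network interdiction and their strong NP-hardness theorem for robust minimum cuts.

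*Subject classifications:* network flows; robust optimization; computational complexity.

## 1. Introduction

A flow often has to be planned before it is known which parts of the network will be in service. Robust optimization treats this situation by limiting the number of things that can go wrong and judging a plan by its worst outcome (see, e.g., Bertsimas and Sim 2003). Bertsimas, Nasrabadi, and Stiller (2013) apply this approach to arc failures. Their central model is the adaptive one, in which the planned flow serves as the capacity for rerouting after the failures. Their main theorem on this model (Corollary 1 of their paper) is that the adaptive maximum flow problem is strongly NP-hard.

Their proof passes through the network interdiction problem, which asks for Γ arcs whose deletion leaves the smallest maximum flow. It starts from the reduction of Wood (1993) from the clique problem to interdiction. It then adds two nodes to make the capacities satisfy flow conservation, and splits two of the new arcs into many small parallel arcs. Next, an exchange argument and a preliminary maximum flow computation show that the small arcs can be assumed not to fail. Finally, the equivalence of optimization and separation is invoked to pass from evaluating a flow to optimizing it. This last kind of step needs care: as Disser and Matuschke (2020) point out for a related model, hardness of separation does not by itself imply hardness for a prescribed objective function.

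We know of no other published proof of the theorem. Ridremont et al. (2017) and Ghosh and Jaillet (2019) rely on the original one. The reductions of Disser and Matuschke (2020) and Matuschke (2025) concern the path-based model, in which rerouting is not allowed.

For interdiction itself, several reductions are known. Guo and Shrestha (2014) prove W[1]-hardness with respect to the budget, and Chestnut and Zenklusen (2017) relate approximability to the densest subgraph problem. Closest to our construction is that of Drange et al. (2025) for undirected cuts whose most expensive edges are free. There, as here, expensive edges at a terminal select the vertices of a clique. To treat adaptive flows in acyclic networks, we need in addition that the capacities themselves form a flow from source to sink.

**Our contribution.**

1. We prove the main theorem by one reduction (Theorem 1). The capacities are defined as a sum of path flows, so conservation holds from the outset. No arc has to be protected from failure, because one inequality accounts for all failure sets. Monotonicity takes the place of the equivalence of optimization and separation.
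2. We give short proofs of two accompanying results of Bertsimas et al. (2013): the transfer of inapproximability from interdiction (their Lemma 5, our Theorem 2) and the hardness of the robust minimum cut problem (their Theorem 2, our Theorem 3). Neither is needed for Theorem 1.

Two more ingredients of Theorem 1 come from earlier work. The two-arc path that represents an edge is the classical encoding of a quadratic term by a cut (Hammer 1965, Picard and Ratliff 1975). Supplying extra flow through a single arc that is forced to fail is an idea of Bertsimas et al. (2013). What we add is a network in which these ingredients suffice.

The three theorems use only the max-flow min-cut theorem (Ford and Fulkerson 1962) and the NP-hardness of the clique and vertex cover problems (Karp 1972).

**Structure of the Paper.** In §2, we define the adaptive model and prove Theorems 1 and 2. In §3, we treat robust minimum cuts. Section 4 concludes.

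## 2. The Adaptive Maximum Flow Problem

### 2.1. The Model

A *network* is a directed graph $G=(V,E)$ with a source $s$, a sink $t$, and capacities $u\in\mathbb Z_+^E$. Parallel arcs are allowed. We assume that no arc enters $s$ or leaves $t$. Deleting such arcs changes no maximum flow value, and excluding them only strengthens a hardness result.

A *flow* is a real vector $x$ with $0\le x\le u$ whose inflow equals its outflow at every node other than $s$ and $t$. A *cut* is a set $S\subseteq V$ with $s\in S$ and $t\notin S$. We write $\delta^+(\cdot)$ and $\delta^-(\cdot)$ for the arcs leaving and entering a node or a node set, and $x(A):=\sum_{e\in A}x_e$.

Given an integer $\Gamma$ with $0\le\Gamma\le|E|$, a *scenario* is a set $F\subseteq E$ of at most $\Gamma$ arcs. Let $M(x,F)$ be the maximum $s$-$t$-flow value in $(V,E\setminus F)$ under capacities $x$. The *adaptive value* of a flow $x$ and the *adaptive capacity* of a cut $S$ are

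$$
\operatorname{AVal}(x):=\min_F M(x,F),\qquad
\operatorname{ACap}(S):=\max_x\,\min_F\; x\bigl(\delta^+(S)\setminus F\bigr),
$$

where $F$ ranges over scenarios and $x$ over flows. Bertsimas et al. (2013) pose the following two problems.

**Adaptive Maximum Flow Problem**
*Input:* A network and a bound $\Gamma$.
*Task:* Compute $\max_x\operatorname{AVal}(x)$ and a flow attaining it.

**Adaptive Minimum Cut Problem**
*Input:* A network and a bound $\Gamma$.
*Task:* Compute $\min_S\operatorname{ACap}(S)$ and a cut attaining it.

The *interdiction value* of an instance is

$$
Z:=\min_F M(u,F)=\min_{S}\,\min_F\; u\bigl(\delta^+(S)\setminus F\bigr), \tag{1}
$$

where the equality is the max-flow min-cut theorem applied to each scenario.

**Lemma 1.** *If $u$ is itself a flow, then*
$$\max_x\operatorname{AVal}(x)=\operatorname{AVal}(u)=\min_S\operatorname{ACap}(S)=Z.$$

**Proof.** Both $M(x,F)$ and $x(\delta^+(S)\setminus F)$ are nondecreasing in $x$, and every flow satisfies $x\le u$. Hence all the maxima over $x$ are attained at $x=u$, and the claim follows from (1). □

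### 2.2. Hardness Results

**Theorem 1.** *When $\Gamma$ is part of the input, the adaptive maximum flow problem, the adaptive minimum cut problem, and the problem of computing the adaptive value of a given flow are strongly NP-hard, even on acyclic networks.*

**Proof.** Let $H$ be a simple graph with vertices $1,\dots,n$ and $m$ edges. It is NP-hard to decide whether $H$ has a clique of a given size $k$. We may assume $4\le k\le n-2$, since the other cases can be solved by enumeration. For a vertex set $K$, let $m(K)$ be the number of edges with both ends in $K$.

*Construction.* The nodes are $s,q,1,\dots,n,t$. There are two kinds of arcs:

- The *heavy* arcs are $(s,q)$ and, for every vertex $v$, the arcs $(q,v)$ and $(v,t)$.
- Every edge $\{v,w\}$ with $v<w$ has two *light* arcs of its own, $(s,v)$ and $(v,w)$.

Define $u$ as the sum of the following path flows:

$$
\begin{array}{lll}
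m\text{ units along} & s\to q\to v\to t & \text{for every vertex } v,\\[2pt]
1\text{ unit along} & s\to v\to w\to t & \text{for every edge }\{v,w\},\ v<w,
\end{array}
$$

where each edge uses its own light arcs. Set $\Gamma:=k+1$.

The network is acyclic, and $u$ is a flow. Light arcs have capacity $1$, and heavy arcs have capacities between $m$ and $nm$, so all numbers are polynomially bounded. By Lemma 1, it suffices to show that

$$
Z\le m-\binom k2\quad\Longleftrightarrow\quad H\text{ has a clique of size }k.
$$

Let $S$ be a cut, and let $K$ be the set of vertices of $H$ in $S$. A light path $s\to v\to w$ stays in $S$ if $v,w\in K$, and otherwise it leaves $S$ exactly once. Therefore,

$$
\text{exactly } m-m(K)\text{ light arcs leave } S. \tag{2}
$$

*From a clique to a cut.* Let $K$ be a clique of size $k$, and take $S:=\{s\}\cup K$. The heavy arcs leaving $S$ are $(s,q)$ and the arcs $(v,t)$ with $v\in K$. Let these $k+1$ arcs fail. By (1) and (2), $Z\le m-\binom k2$.

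*From a cut to a clique.* Suppose that a cut $S$ and a scenario $F$ satisfy $u(\delta^+(S)\setminus F)\le m-\binom k2$. This bound is less than $m$, so $F$ contains every heavy arc leaving $S$. If $q$ were in $S$, each of the $n$ arc-disjoint paths $q\to v\to t$ would contain such an arc, which is impossible because $n>\Gamma$. Thus $(s,q)$ leaves $S$ and belongs to $F$.

Let $K$ be the set of vertices of $H$ in $S$, and let $j:=|K|$. The $j$ arcs $(v,t)$ with $v\in K$ also belong to $F$. Hence $j\le k$, and $F$ contains at most $k-j$ light arcs. By (2), we get $m-m(K)-(k-j)\le m-\binom k2$, and so

$$
\binom k2-k\;\le\; m(K)-j\;\le\;\binom j2-j. \tag{3}
$$

The left end of (3) minus the right end equals $(k-j)(k+j-3)/2$. Because $k\ge4$, this is positive unless $j=k$. Hence $j=k$, and (3) gives $m(K)=\binom k2$. Thus $K$ is a clique of size $k$. □

Parallel arcs are not essential. Subdividing each light arc out of $s$ into two unit arcs makes the graph simple and keeps $u$ a flow. It also preserves $Z$, because the failure of either half has the same effect as the failure of the whole arc.

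### 2.3. Transfer of Inapproximability

Bertsimas et al. (2013) also state that any hardness of approximation for interdiction carries over to adaptive values. We prove this with their two balancing nodes. In place of their capacity splitting and exchange argument, we use the standard device of taking more parallel arcs than can fail. The resulting reduction is polynomial even when the capacities are written in binary.

**Theorem 2.** *From any instance $(G,u,\Gamma)$, one can construct in polynomial time an instance $(G',u',\Gamma+2)$ that has the same interdiction value and in which $u'$ is a flow. Consequently, for every fixed $\alpha\ge1$, if the interdiction value is NP-hard to approximate within a factor $\alpha$, then so are the adaptive value of a given flow and the optimal values of both adaptive problems.*

**Proof.** Let $Z$ be the interdiction value of the given instance, and let $B:=u(E)$, so that $B\ge Z$. Add two nodes $p,q$ and the following arcs, where $\delta^+$ and $\delta^-$ refer to $G$:

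- for each $v\in V\setminus\{s,t\}$, an arc $(q,v)$ of capacity $u(\delta^+(v))$ and an arc $(v,p)$ of capacity $u(\delta^-(v))$;
- $\Gamma+3$ parallel arcs $(q,t)$ and $\Gamma+3$ parallel arcs $(s,p)$, each of capacity $B$;
- one arc $(s,q)$ whose capacity is the total capacity leaving $q$, and one arc $(p,t)$ whose capacity is the total capacity entering $p$.

Conservation holds at every node other than $s$ and $t$, so the new capacity vector $u'$ is a flow.

Let $F'$ be a set of at most $\Gamma+2$ arcs of $G'$. It misses an arc in each of the two parallel bundles. If it also misses $(s,q)$ or $(p,t)$, then $B$ units can be sent along $s\to q\to t$ or $s\to p\to t$, and so $M(u',F')\ge B\ge Z$.

If $F'$ contains both $(s,q)$ and $(p,t)$, then no surviving $s$-$t$-path visits $p$ or $q$. In this case $M(u',F')=M(u,F'\cap E)$. The set $F'\cap E$ is a scenario of $G$, and every scenario of $G$ arises in this way. Hence the new interdiction value is $Z$. The second assertion follows from Lemma 1. □

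The proof transfers solutions as well as values. Given $F'$, take the empty scenario in the first case and $F'\cap E$ in the second. The maximum flow value left in $G$ is then at most $M(u',F')$.

## 3. The Robust Minimum Cut Problem

In the nonadaptive model of Bertsimas et al. (2013), each node $v\ne s$ has its own integer bound $\Gamma_v$, with $0\le\Gamma_v\le|\delta^-(v)|$. Given a cut $S$, each node $v\notin S$ discards the $\Gamma_v$ largest arcs that enter it from $S$, or all of them if there are fewer. The *robust capacity* $\operatorname{RCap}(S)$ is the total capacity of the arcs of $\delta^+(S)$ that remain.

**Robust Minimum Cut Problem**
*Input:* A network and bounds $\Gamma_v$ for $v\ne s$.
*Task:* Compute $\min_S\operatorname{RCap}(S)$ and a cut attaining it.

The original hardness proof goes through nodewise limited versions of network interdiction and matching interdiction. Both can be avoided, because vertex cover is a special case of the problem.

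**Theorem 3.** *The robust minimum cut problem is strongly NP-hard, even on acyclic networks with unit capacities and all $\Gamma_v\in\{0,1\}$.*

**Proof.** Given a simple graph $H$, take as nodes $s$, $t$, and the vertices and edges of $H$. Introduce a unit arc $(s,v)$ for every vertex $v$, and unit arcs $(v,e)$, $(w,e)$, $(e,t)$ for every edge $e=\{v,w\}$. Set $\Gamma_e:=1$ for every edge $e$, and set all other bounds to $0$.

Let $S$ be a cut, and let $C$ be the set of vertices of $H$ outside $S$. The arcs out of $s$ contribute $|C|$ to $\operatorname{RCap}(S)$. Now consider the three arcs at an edge node $e$. If $e\in S$, they contribute $1$. If $e\notin S$, they contribute $1$ when both ends of $e$ lie in $S$, and $0$ otherwise. The edge nodes can be placed independently, so the least robust capacity for a given $C$ is

$$
|C|+\bigl|\{e\in E(H): e\cap C=\emptyset\}\bigr|. \tag{4}
$$

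If $C$ is a vertex cover, then (4) equals $|C|$. For any $C$, adding one end of each uncovered edge gives a vertex cover of size at most (4). Hence the minimum robust capacity equals the minimum size of a vertex cover of $H$, which is NP-hard to compute. □

## 4. Conclusions

The strong NP-hardness of adaptive maximum flows already shows in a sum of three-arc paths, one for each vertex and one for each edge of a graph. One failure must be spent on the arc $(s,q)$, and the other $k$ can bring the flow down to $m-\binom k2$ only by selecting a clique. Since $\Gamma=k+1$ and the clique problem is W[1]-hard with parameter $k$ (Downey and Fellows 1995), the same reduction shows that the problems in Theorem 1 are W[1]-hard with parameter $\Gamma$.

As in Bertsimas et al. (2013), the task includes reporting the adaptive value. We have not addressed the separate question, raised by Ridremont et al. (2017), of finding a best flow without its value.
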